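# Regret Games on Trees: The Cost of Combining Sampled Predictions Two at a Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A method for combining two experts also combines $n$ experts: place them at the leaves of a binary tree, and let every internal node combine its children. Koolen [11, Theorem 2.6.3] analysed this construction for binary prediction under 0/1 loss. With the two-expert minimax strategy at each node of a balanced tree, the regret after $T$ trials is at most

$$\lceil\log_2 n\rceil\sqrt{\frac{T+1}{2\pi}}. \tag{1}$$

The exponentially weighted average forecaster, which sees all experts at once, guarantees $\sqrt{(T/2)\ln n}$ [3, Theorem 2.2]. The gap could be due to the analysis, to the strategy at the nodes, or to the shape of the tree. This paper shows how much can be recovered by changing all three.

**Meta-experts** In each trial, an internal node selects one of its children and repeats that child's prediction. It learns from the outcomes and from the realised predictions of its two children. Within these rules its strategy is arbitrary. Nodes may use different strategies, share randomness, and try to signal to their parents through their selections. We do not assume that a node has small regret with respect to its own children.

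**Adversary** Adversary chooses the outcomes and the predictions of the leaves. Except in Section 6.3, she sees the past predictions of all nodes. She will use them to keep the best expert hidden from every level of the tree at once.

**Results** We attach to each tree $\Gamma$ a number $\kappa(\Gamma)$, given by a one-line recursion. Let $\mathcal V$ be the smallest expected regret that can be guaranteed with respect to every leaf. If $\Gamma$ has depth $D$ and $T\ge C_\varepsilon D^2\ln(2D)$, then

$$(1-\varepsilon)\,\kappa(\Gamma)\sqrt{T/2}\;\le\;\mathcal V\;\le\;\kappa(\Gamma)\sqrt T+D/2 .$$

For such horizons, this has three consequences.

- On the complete tree, no node strategies improve (1) by more than a factor of essentially $\sqrt2$.
- The best tree of depth at most $D\le n$ has regret of order $\sqrt T\,\ln n/\sqrt{\ln(D/\ln n)}$. Regret $O(\sqrt{T\ln n})$ therefore requires depth polynomial in $n$.
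- For large $n$, every tree has regret at least essentially $\sqrt{T\ln n}$. So no tree matches the exponentially weighted average forecaster.

These effects come from sampling. If nodes pass probabilities instead, as they do under absolute loss, every tree can attain $\sqrt{(T/2)\ln n}$ (Section 7).

**Goal & Outline** Section 2 defines the game and $\kappa$. Section 3 analyses one trial at one node, and Section 4 builds the two bounds on $\mathcal V$. Section 5 trades depth against regret. Section 6 varies the rules. There we show that $\kappa(\Gamma)\sqrt T$ is asymptotically exact if experts may react to meta-experts within a trial. We also show that the lower bound holds asymptotically for independently randomised nodes that hear their children before selecting. Finally, on large complete trees with $T\ge\log_2^2 n$, i.i.d. data already force regret $\Omega(\sqrt T\log n/\log\log n)$. Section 7 discusses earlier work, and Section 8 lists what remains open.

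## 2 The Tree Game

Fix a rooted tree $\Gamma$ with $n\ge2$ leaves and depth $D$, in which every internal node has two children. When a node $v$ is understood, we call its children $l$ and $r$. Predictions and outcomes are signs $\pm1$, so prediction $c$ has loss $(1-cx)/2$ on outcome $x$. Trial $t=1,\dots,T$ runs as follows.

1. Adversary, knowing all earlier outcomes and the earlier predictions of all nodes, chooses the outcome $x_t$ and the predictions of the leaves. She may randomise.
2. Without seeing these, each internal node $v$ selects a child. Its prediction $c_{v,t}$ is the prediction of that child.
3. Each internal node is shown $x_t$ and the predictions of both its children.

A node's selection is any function of what it has been shown and of a random seed. The function may depend on the node, on $\Gamma$ and on $T$. The seeds of different nodes may be dependent, and Adversary does not see them.

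**Regret** Let $L_v$ be the cumulative loss of node $v$. The *minimax regret* of the tree is

$$\mathcal V(\Gamma,T):=\inf_{\text{node strategies}}\ \sup_{\text{Adversary}}\ \max_{\text{leaves } i}\ \mathbb E[L_{\rm root}-L_i].$$

We write $\mathcal V^*$ for the version with $\mathbb E[L_{\rm root}-\min_iL_i]$. Since $\mathcal V\le\mathcal V^*$, all our lower bounds hold for both. The proof of (1) in [11] treats the losses of the leaves as constants, so against our Adversary it is a bound on $\mathcal V$.

**Gaussian Height** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $I(w):=\phi(\Phi^{-1}(w))$, with $I(0)=I(1)=0$. This function is concave and symmetric about $1/2$, and

$$I'=-\Phi^{-1},\qquad I''=-1/I .$$

Set $\kappa_v:=0$ at the leaves, and at internal nodes set

$$\kappa_v:=\max_{w\in[0,1]}\bigl\{w\kappa_l+(1-w)\kappa_r+I(w)\bigr\}. \tag{2}$$

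We call $\kappa(\Gamma):=\kappa_{\rm root}$ the *Gaussian height* of $\Gamma$. Taking $w=1/2$ shows that $\kappa(\Gamma)\ge1/\sqrt{2\pi}>1/3$.

For a distribution $\pi$ on the leaves, let $\pi(v)$ be the mass of the leaves under $v$, and let $w_v:=\pi(l)/\pi(v)$. Sums over $v$ range over internal nodes of positive mass. The sum $\sum_v\pi(v)$ is the expected depth of a leaf, so it is at most $D$.

**2.1. LEMMA.** *The maximum in (2) is attained at $w=\Phi(\kappa_l-\kappa_r)$. Moreover, for standard normal $Z$,*

$$\kappa_v=\mathbb E\max\{\kappa_l+Z/2,\ \kappa_r-Z/2\}\qquad\text{and}\qquad\kappa(\Gamma)=\max_\pi\sum_v\pi(v)I(w_v).$$

*Proof.* Let $z=\kappa_l-\kappa_r$. The objective in (2) is concave with derivative $z-\Phi^{-1}(w)$. Its maximum is therefore $\Phi(z)\kappa_l+\Phi(-z)\kappa_r+\phi(z)$. Splitting the expectation at $Z=-z$ gives the same value. The last identity is (2) unrolled. ∎

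In particular, the complete tree with $2^d$ leaves has Gaussian height $d/\sqrt{2\pi}$, which is the constant in (1).

## 3 Hiding the Better Child for a Single Trial

Suppose that Adversary secretly favours one child of a node, the left one with probability $w\in(0,1)$. She wants that child to do better, while both children look equally good to the node.

Fix an outcome $x$, a *target mean* $m$ and an *advantage* $u\ge0$. Put $s:=u/w$ and $s':=u/(1-w)$. Given the favoured side, the left prediction $a$ and the right prediction $b$ are independent signs with the following means.

$$\begin{array}{c|cc} \text{favoured side} & a & b\\ \hline \text{left} & m+xs & m-xs\\ \text{right} & m-xs' & m+xs' \end{array} \tag{3}$$

The next lemma measures what Adversary gains and how much of her secret she gives away.

**3.1. LEMMA.** *Suppose that $|m|,s,s'\le\delta\le1/20$.*

*(i) Averaged over the favoured side, $\mathbb Ea=\mathbb Eb=m$ and $\mathbb E[ab]=m^2-ss'$. The prediction of the favoured child has mean $m+2xu$.*

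*(ii) The posterior probability of "left" given $(a,b)$ is*

$$w'=w+u\,\frac{x(a-b)-ab(s-s')}{(1+am)(1+bm)-ab\,ss'}. \tag{4}$$

*It lies in $(0,1)$ and satisfies*

$$\mathbb E\,I(w')\ \ge\ I(w)-\frac{u^2}{(1-3\delta)^2I(w)} .$$

*Proof.* We have $ws=(1-w)s'=u$ and $ws^2+(1-w)s'^2=ss'$. This gives (i).

Let $P_l$ and $P_r$ be the laws of $(a,b)$ in the two rows of (3), and let $P=wP_l+(1-w)P_r$. Multiplying out,

$$\begin{aligned}4P_l&=(1+am)(1+bm)+xs(a-b)-ab\,s^2,\\ 4P_r&=(1+am)(1+bm)-xs'(a-b)-ab\,s'^2,\\ 4P&=(1+am)(1+bm)-ab\,ss'\ \ge\ 1-2\delta .\end{aligned}$$

Bayes' rule gives $w'-w=w(1-w)(P_l-P_r)/P$. This is (4), because $w(1-w)(s+s')=u$.

The numerator in (4) is at most $2+\delta$ in absolute value. Its squares sum to $8+4(s-s')^2$ over the four pairs $(a,b)$. Hence

$$|w'-w|\le3u\le3\delta\min\{w,1-w\},\qquad \mathbb E(w'-w)^2\le\frac{2+\delta^2}{1-2\delta}\,u^2\le\frac{2u^2}{1-3\delta}.$$

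The first bound shows that $w'\in(0,1)$. By concavity, it also shows that $I\ge(1-3\delta)I(w)$ between $w$ and $w'$. Since $\mathbb Ew'=w$ and $I''=-1/I$, Taylor's theorem yields

$$\mathbb E\,I(w')\ge I(w)-\frac{\mathbb E(w'-w)^2}{2(1-3\delta)I(w)}. \tag{5}$$

Substituting the second bound completes the proof. ∎

By (i), the node's prediction has mean $m$ whichever child it selects. The node therefore loses $u$ to the favoured child in expectation. Adversary also controls the law of its prediction, so she can use that prediction as an input of (3) one level higher.

## 4 Playing a Sequence of Trials

### 4.1 Adversary's Strategy

Fix $\delta\in(0,1/20]$, and put

$$f(w):=\max\{I(w)-\delta/D,\,0\},\qquad N_t:=(1+\delta)T-t+1 .$$

Adversary keeps weights $w_{v,t}\in(0,1)$. At node $v$ in trial $t$ she uses the advantage

$$u_{v,t}:=\frac{(1-3\delta)\,f(w_{v,t-1})}{\sqrt{2N_t}}. \tag{6}$$

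She favours a hidden leaf $J$. The *path* consists of $J$ and its ancestors. A *side node* is a node off the path whose parent is on it.

> **Algorithm 1** Adversary's strategy
>
> Draw $J$ from the optimal $\pi$ of Lemma 2.1, which has $w_v=\Phi(\kappa_l-\kappa_r)$. Set $w_{v,0}=w_v$. In trial $t$:
>
> 1. Draw $x_t$ uniformly at random. Give the root the target $m_{{\rm root},t}=0$.
> 2. Walk down the path. At each internal node $v$, form table (3) from $x_t$, $m_{v,t}$, $w_{v,t-1}$ and $u_{v,t}$. The row for the side containing $J$ gives the targets of both children.
> 3. For $J$ and for each side node, draw an independent sign whose mean is that node's target. Let $J$ predict its sign, and let all leaves under a side node predict the sign of that node.
> 4. After the trial, compute $w_{v,t}$ for each internal path node $v$ by (4), using the realised predictions of its children.

The leaves under a side node agree, so the side node predicts their sign whatever strategies are used.

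We check that Lemma 3.1 applies. If $f(w)=0$ then $s=s'=0$. Otherwise $z:=|\Phi^{-1}(w)|\le\sqrt{2\ln(D/\delta)}$. The Mills ratio bound $\phi(z)/\Phi(-z)\le 1+z$, valid for $z\ge0$ [2], together with $N_t\ge\delta T$, gives

$$s,s'\le\frac{1+\sqrt{2\ln(D/\delta)}}{\sqrt{2\delta T}}\le\frac\delta D . \tag{7}$$

The last step holds once $T\ge CD^2\ln(2D)$, where $C$ depends only on $\delta$. We assume this. Each level then moves the target by at most $\delta/D$, so all targets lie in $[-\delta,\delta]$.

### 4.2 The Weights Are Posteriors

The path child of a node is itself a learner, and Adversary cannot dictate its prediction. We now show that its prediction nevertheless follows (3).

Algorithm 1 does not refer to the seeds, so we may condition on them and treat all nodes as deterministic. Write $\mathbb P_v$ and $\mathbb E_v$ for conditioning on the event that $v$ is on the path. Let $\mathcal F_{v,t}$ be generated by the following data from trials $1,\dots,t$: the outcomes, the predictions of the children of $v$ (if any), and the predictions of the children of all ancestors of $v$. Let $\mathcal G_{v,t}$ be generated by $\mathcal F_{v,t-1}$ and $x_t$.

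These $\sigma$-fields increase as we descend the tree. Under $\mathbb P_v$ the route from the root to $v$ is fixed. Hence $\mathcal G_{v,t}$ determines the tables used in trial $t$ at $v$ and at its ancestors, and also the selections of these nodes.

**4.1. LEMMA.** *For every trial $t$:*

*(a) Every node $v$ satisfies $\mathbb E_v[c_{v,t}\mid\mathcal G_{v,t}]=m_{v,t}$.*

*(b) Let $v$ be internal. Under $\mathbb P_v$ and given $\mathcal G_{v,t}$, the side containing $J$ and the pair $(c_{l,t},c_{r,t})$ have the joint law of Section 3, with $w=w_{v,t-1}$.*

*(c) Every internal $v$ satisfies $\mathbb P_v(l\text{ is on the path}\mid\mathcal F_{v,t})=w_{v,t}$.*

*Proof.* Statement (c) holds for $t=0$. We use induction on $t$, and within a trial we work upwards from the leaves. For a leaf, (a) is step 3 of the algorithm.

Let $v$ be internal. Assume (c) for $v$ at time $t-1$, and (a) for both children at time $t$. Write $a=c_{l,t}$ and $b=c_{r,t}$. Since $x_t$ is a fresh fair sign, the probability of "left" given $\mathcal G_{v,t}$ is still $w_{v,t-1}$.

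Condition on "left", that is, work under $\mathbb P_l$. By (a), the mean of $a$ given $\mathcal G_{l,t}$ is $m_{v,t}+x_ts$. This quantity is $\mathcal G_{v,t}$-measurable, so it is also the mean of $a$ given $\mathcal G_{v,t}$. The side prediction $b$ is drawn with fresh randomness and has mean $m_{v,t}-x_ts$. So $(a,b)$ follows the first row of (3). The case "right" is symmetric. This proves (b).

The selection of $v$ is $\mathcal G_{v,t}$-measurable. Thus (b) and Lemma 3.1(i) give (a) for $v$.

By Lemma 3.1(ii), the probability of "left" given $\mathcal G_{v,t}$, $a$ and $b$ is $w_{v,t}$. The rest of $\mathcal F_{v,t}$ consists of trial-$t$ predictions of $v$, of its ancestors, and of the side nodes attached to those ancestors. Given $\mathcal G_{v,t}$, $a$ and $b$, their law does not depend on the position of $J$ under $v$. They leave the posterior unchanged, which proves (c). ∎

Applying (a) to the root shows that Algorithm 1 is an equaliser for our loss: $\mathbb EL_{\rm root}=T/2$ for all node strategies.

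### 4.3 The Regret That Adversary Forces

**4.2. THEOREM.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for every tree $\Gamma$ of depth $D$ and every $T\ge C_\varepsilon D^2\ln(2D)$,*

$$\mathcal V(\Gamma,T)\ \ge\ (1-\varepsilon)\,\kappa(\Gamma)\sqrt{T/2}.$$

*Proof.* Run Algorithm 1 with $\delta=\varepsilon/20$. By Lemmas 4.1 and 3.1(i), the expected loss of $v$ in trial $t$ under $\mathbb P_v$ exceeds that of its path child by $\mathbb E_vu_{v,t}$. Telescoping along the path gives

$$\mathbb E[L_{\rm root}-L_J]=\sum_v\pi(v)\sum_{t=1}^T\mathbb E_vu_{v,t}. \tag{8}$$

Fix $v$, and abbreviate $w=w_{v,t-1}$. If $f(w)>0$, then Lemma 3.1(ii) and (6) give

$$\mathbb E_v[f(w_{v,t})\mid\mathcal G_{v,t}]\ \ge\ f(w)-\frac{f(w)^2}{2N_tI(w)}\ \ge\ f(w)\Bigl(1-\frac1{2N_t}\Bigr)\ \ge\ f(w)\sqrt{\frac{N_{t+1}}{N_t}}. \tag{9}$$

If $f(w)=0$, the outer inequality is trivial. Iterating, $\mathbb E_vf(w_{v,t-1})\ge f(w_v)\sqrt{N_t/N_1}$. Every trial therefore contributes at least $(1-3\delta)f(w_v)/\sqrt{2N_1}$, and

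$$\sum_{t=1}^T\mathbb E_vu_{v,t}\ \ge\ \frac{1-3\delta}{\sqrt{1+\delta}}\,f(w_v)\sqrt{T/2}.$$

Since $\sum_v\pi(v)\le D$ and $\kappa(\Gamma)>1/3$,

$$\sum_v\pi(v)f(w_v)\ge\kappa(\Gamma)-\delta\ge(1-3\delta)\kappa(\Gamma).$$

So (8) is at least $(1-7\delta)\kappa(\Gamma)\sqrt{T/2}$. This holds for all values of the seeds, and hence on average over them. Some leaf $j$ then has $\mathbb E[L_{\rm root}-L_j\mid J=j]$ at least this large. Adversary runs Algorithm 1 with $J=j$. ∎

### 4.4 A Strategy for the Nodes

For the upper bound, each node plays Cover's two-expert strategy [4] with a head start for its more expensive subtree. Such asymmetric strategies were studied in [12]. We include the short analysis.

**4.3. THEOREM.** *For every tree $\Gamma$ of depth $D$ and every $T$, we have $\mathcal V(\Gamma,T)\le\kappa(\Gamma)\sqrt T+D/2$.*

*Proof.* Let $S_k$ be a sum of $k$ independent fair signs. Put $K_v=0$ at the leaves. At an internal node, put

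$$U_k(\Delta):=\mathbb E\max\Bigl\{K_l+\frac{\Delta+S_k}2,\ K_r-\frac{\Delta+S_k}2\Bigr\},\qquad K_v:=U_T(0).$$

Suppose that $k$ trials remain, and let $\Delta$ be the current value of $L_r-L_l$. Using a fresh private coin, $v$ selects $l$ with probability

$$\tfrac12+\tfrac12\bigl(U_{k-1}(\Delta+1)-U_{k-1}(\Delta-1)\bigr).$$

This lies in $[0,1]$ because $U_{k-1}$ is $\frac12$-Lipschitz.

Consider the potential $L_v-(L_l+L_r)/2+U_k(\Delta)$. Condition on the past, the outcome and the children's predictions, all of which are independent of the coin of $v$. Note that $U_k(\Delta)$ is the average of $U_{k-1}(\Delta\pm1)$. If the children disagree, the expected change of the potential is therefore zero. If they agree, the change is $U_{k-1}(\Delta)-U_k(\Delta)$, which is at most zero by convexity.

The potential starts at $K_v$ and ends at $\max_{y\in\{l,r\}}(L_v-L_y+K_y)$. So $\mathbb E[L_v-L_y]\le K_v-K_y$ for both children $y$. Telescoping gives $\mathcal V\le K_{\rm root}$.

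The $L^1$ Berry–Esseen theorem [5] gives $|\mathbb E\psi(S_T)-\mathbb E\psi(\sqrt TZ)|\le1$ for every 1-Lipschitz $\psi$. By Lemma 2.1 and induction, a node of height $h$ has $K_v\le\kappa_v\sqrt T+h/2$. ∎

For the complete tree with $n=2^d$ leaves and $T\ge C_\varepsilon d^2\ln(2d)$, the two theorems read

$$(1-\varepsilon)\log_2n\,\sqrt{\frac T{4\pi}}\ \le\ \mathcal V\ \le\ \log_2n\,\Bigl(\sqrt{\frac T{2\pi}}+\frac12\Bigr).$$

The factor $\log n$ in (1) can thus be removed only by changing the tree.

## 5 Depth versus Regret

Let $H(w)=-w\ln w-(1-w)\ln(1-w)$. Both $H$ and $I$ are symmetric about $1/2$, so $g(H(w)):=I(w)$ defines a continuous function $g$ on $[0,\ln2]$ with $g(0)=0$.

**5.1. LEMMA.** *A tree with $n$ leaves and depth at most $D$ has $\kappa(\Gamma)\ge D\,g\bigl((\ln n)/D\bigr)$.*

*Proof.* We first show that $g$ is convex. Write $w=\Phi(-z)$ with $z>0$. Then $g'(H(w))=z/\Lambda(z)$, where $\Lambda(z)=\ln(\Phi(z)/\Phi(-z))$. We have $\Lambda'(z)=\nu(z)+\nu(-z)$, where $\nu(z)=\phi(z)/\Phi(-z)$ is convex on $\mathbb R$ [15]. So $\Lambda'$ is even and convex, and hence nondecreasing on $[0,\infty)$. As $\Lambda(0)=0$, the ratio $z/\Lambda(z)$ is nonincreasing in $z$. It is therefore nondecreasing in $H(w)$.

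Now let $\pi$ be uniform on the leaves. The chain rule for entropy gives $\sum_v\pi(v)H(w_v)=\ln n$. Apply Jensen's inequality with weights $\pi(v)/D$, placing any remaining weight at $0$. Together with Lemma 2.1, this gives

$$\kappa(\Gamma)\ge\sum_v\pi(v)\,g(H(w_v))\ge D\,g\bigl((\ln n)/D\bigr).\qquad∎$$

As $w\to0$ we have $I(w)\sim w\sqrt{2\ln(1/w)}$ and $H(w)\sim w\ln(1/w)$. Hence

$$g(y)\sim\frac{\sqrt2\,y}{\sqrt{\ln(1/y)}}\qquad(y\to0). \tag{10}$$

**5.2. THEOREM.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, let $D$ be an integer with $\log_2n\le D\le n$, and let $T\ge CD^2\ln(2D)$. Then, minimising over trees with $n$ leaves and depth at most $D$,*

$$\frac{c\,\sqrt T\,\ln n}{\sqrt{\ln(D/\ln n)}}\ \le\ \min_\Gamma\mathcal V(\Gamma,T)\ \le\ \min_\Gamma\mathcal V^*(\Gamma,T)\ \le\ \frac{26\,\sqrt T\,\ln n}{\sqrt{\ln(D/\ln n)}} .$$

*Proof.* By (10) and continuity, $g(y)\sqrt{\ln(1/y)}/y$ is bounded away from zero on $(0,\ln2]$. The lower bound now follows from Lemma 5.1 and Theorem 4.2.

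For the upper bound, let $j\ge1$ be least such that $\sum_{i\le j}\binom Di\ge n$. Choose $n$ words in $\{\text{left},\text{right}\}^D$ with at most $j$ right turns each. Form their prefix tree and contract the nodes that have one child. Every path then has length at most $D$ and at most $j$ right turns.

By minimality of $j$, we have $2^{j-1}<n$ and $(D/j)^{j-1}<n$. Since $D\le n$, it follows that $j\le2\log_2n$ and $j\ln(D/j)\le2\ln n$. Therefore

$$j\ln(2eD/j)\le7\ln n\qquad\text{and}\qquad j\le\frac{7\ln n}{\ln(D/\ln n)}, \tag{11}$$

where the second bound uses $2eD/j\ge D/\ln n$.

Put $\omega=j/(2D)$ and let $\eta\in(0,1/2]$. After $t$ trials, node $v$ computes from the current cumulative losses

$$W_v=(1-\omega)\,e^{\eta(L_v-L_l)}+\omega\,e^{\eta(L_v-L_r)-3\eta^2t}.$$

With a fresh private coin it selects $r$ with probability $p$, the share of the second term in $W_v$. If the children agree, $W_v$ decreases. If they disagree, the expectation over this coin multiplies $W_v$ by

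$$(1-p+pe^{\pm\eta})(1-p+pe^{\mp\eta-3\eta^2})\le\exp\bigl(p\,(e^{\eta}+e^{-\eta-3\eta^2}-2)\bigr)\le1 .$$

The last step uses $e^{-3\eta^2}\le1-(e^\eta-1)^2$, which holds for $\eta\le1/2$.

Fix a leaf $i$. Revealing the coins of each trial from the bottom up shows that the product of $W_v$ over the ancestors of $i$ is a supermartingale. It starts at $1$. Keep in each factor only the term that leads to $i$. Since $(1-\omega)^{-D}\le e^j$, the first part of (11) gives

$$\mathbb E\,e^{\eta(L_{\rm root}-L_i)}\le(1-\omega)^{-D}\omega^{-j}e^{3\eta^2Tj}\le n^7e^{3\eta^2Tj}.$$

Sum over $i$ and apply Jensen's inequality to get

$$\mathbb E\max_i(L_{\rm root}-L_i)\le\frac{8\ln n}\eta+3\eta Tj .$$

Take $\eta=\sqrt{8\ln n/(3Tj)}$, which is at most $1/2$ if $C$ is large enough. The bound becomes $2\sqrt{24\,Tj\ln n}$, and the second part of (11) finishes the proof. ∎

Polynomial depth thus restores the optimal order of the regret. No depth restores the optimal constant.

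**5.3. THEOREM.** *For every $\varepsilon\in(0,1)$ there are $n_\varepsilon$ and $C'_\varepsilon$ such that every tree with $n\ge n_\varepsilon$ leaves satisfies*

$$\mathcal V(\Gamma,T)\ge(1-\varepsilon)\sqrt{T\ln n}\qquad\text{for all }T\ge C'_\varepsilon n^2\ln n .$$

*Proof.* The depth is at most $n$. Lemma 5.1 with $D=n$ and (10) give $\kappa(\Gamma)\ge(1-o(1))\sqrt{2\ln n}$, uniformly over trees. Apply Theorem 4.2. ∎

## 6 Varying the Rules

### 6.1 Reactive Experts

In Algorithm 1 the children of a path node disagree in about half of the trials, whereas Theorem 4.3 prepares for disagreement in all of them. This accounts for the factor $\sqrt2$ between the bounds. The factor disappears if experts can react to meta-experts.

In the *reactive game*, Adversary first commits to $x_t$. She then sets the leaves one at a time, in any order. She hears the prediction of a node as soon as all leaves under it are set. The rules for the nodes are unchanged.

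**6.1. THEOREM.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for every tree $\Gamma$ of depth $D$ and every $T\ge C_\varepsilon D^2\ln(2D)$, the minimax regret of the reactive game lies between $(1-\varepsilon)\kappa(\Gamma)\sqrt T$ and $\kappa(\Gamma)\sqrt T+D/2$.*

*Proof.* A node's fresh coin is still independent of the outcome and of its children's predictions. So the proof of Theorem 4.3 applies.

For the lower bound, replace the first row of (3) by the joint law

$$P_l(a=b=\pm1)=\frac{\delta\pm m}2,\qquad P_l(a=\pm x,\ b=\mp x)=\frac{1-\delta\pm s}2 .$$

For the second row, use the same law with $-s'$ in place of $s$. The means of $a$ and $b$ are those in (3).

The posterior is now $w'=w\pm u/(1-\delta)$ when $a=\pm x$ and $b=\mp x$, and $w'=w$ when $a=b$. Thus $|w'-w|\le3u$ and $\mathbb E(w'-w)^2=u^2/(1-\delta)$. By (5), the inequality of Lemma 3.1(ii) holds with $u^2/2$ in place of $u^2$. We may therefore multiply (6) by $\sqrt2$ and retain (9). Doubling $C$ retains (7).

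Adversary draws the prediction of $J$ first and then moves up the path. She draws each side prediction from its conditional law given the realised prediction of its sibling. She updates the weights with the new posterior.

The proof of Lemma 4.1 carries over. The path child has the correct marginal law by (a), so the pair has the correct joint law. The side predictions above $v$ depend on the current predictions under $v$ only through $c_{v,t}$, so they again leave the posterior unchanged. The proof of Theorem 4.2 now gives a bound larger by a factor $\sqrt2$. ∎

On complete trees in the reactive game, (1) is therefore asymptotically optimal over all node strategies, including its constant.

### 6.2 Nodes That Listen Before Selecting

We return to the Adversary of Section 2, but let each node hear its children's current predictions before selecting one of them. A node can now send messages upwards, for instance by predicting $+1$ whenever its children disagree. Adversary answers by cancelling faint messages and exploiting strong ones.

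**6.2. THEOREM.** *Suppose that nodes select after hearing their children, and that their seeds are independent. Then every fixed tree satisfies $\liminf_{T\to\infty}\mathcal V(\Gamma,T)/\sqrt T\ge\kappa(\Gamma)/\sqrt2$.*

*Proof.* Since the seeds are independent, we may replace each node's seed by fresh coins without changing the law of the play. The node then predicts with the conditional probabilities given what it has seen and predicted so far.

Let $\alpha$ and $\alpha'$ be its probabilities of following $l$ when $(a,b)=(+1,-1)$ and $(a,b)=(-1,+1)$, respectively. Adversary can compute both from the past. With $p=(\alpha+\alpha')/2$ and $\gamma=\alpha-\alpha'$, the mean of the node's prediction given $(a,b)$ is

$$pa+(1-p)b+\gamma\,\frac{1-ab}2 .$$

Fix $\delta$, put $\rho=T^{-1/3}$, and let $T$ be large. Constants in $O(\cdot)$ may depend on $\Gamma$ and $\delta$. We modify the descent of Algorithm 1 at a node $v$ with target $m_v$.

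*Case $|\gamma|\le\rho$.* Use (3) and (4) with the value $m$ that solves

$$m+\gamma(1-m^2+ss')/2=m_v .$$

By the intermediate value theorem and monotonicity, there is exactly one solution within $\rho$ of $m_v$. All targets are therefore $O(\rho)$, and Lemma 3.1 applies. By its part (i), the prediction of $v$ has mean $m_v$. The numbers $\gamma$, $s$ and $s'$ do not depend on the fair sign $x_t$. Averaging over that sign, the expected loss of $v$ exceeds that of its path child by

$$u_{v,t}+\tfrac12\mathbb E[x_t(m-m_v)]=u_{v,t}+\tfrac\gamma4\,\mathbb E[x_tm^2]\ \ge\ u_{v,t}-O(1/T).$$

*Case $|\gamma|>\rho$.* Stop the descent. Let all leaves under $l$ predict $a$ and all leaves under $r$ predict $b$, drawn as follows.

- If $x_t=\operatorname{sign}\gamma$, take $a=b$ with mean $m_v$.
- Otherwise, with probability $1/3$ take $a=-b$ uniformly. With probability $2/3$ take $a=b$ with mean $(3m_v-\gamma)/2$.

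For both outcomes, the prediction of $v$ has mean $m_v$. For the second outcome both children have mean $m_v-\gamma/3$. So the expected loss of $v$ exceeds that of $J$ by $|\gamma|/12$. This law does not depend on the position of $J$ under $v$, and Adversary leaves the weights at and under $v$ unchanged.

Add the root's predictions to the $\sigma$-fields of Section 4.2. Under $\mathbb P_v$, whether the descent reaches $v$ and whether it stops there are then determined by $\mathcal F_{v,t-1}$. The nodes' fresh coins carry no information about $J$. The induction of Lemma 4.1 thus gives (a) at every node reached, (b) at every node in the first case, and (c) at every internal node. Inequality (9) also holds when a weight is left unchanged.

A stop forfeits advantages $u_{v,t}$ totalling $O(T^{-1/2})$, and earns at least $\rho/12$, which is more. Hence $\mathbb E[L_{\rm root}-L_J]$ is at least the right-hand side of (8) minus $O(1)$. Finish as in Theorem 4.2, and then let $\delta\to0$. ∎

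### 6.3 Independent and Identically Distributed Data

We return to the nodes of Section 2. Algorithm 1 reacts to their past predictions. On complete trees, Adversary can give this up at the cost of a factor $O(\log\log n)$.

**6.3. THEOREM.** *Let $\Gamma$ be the complete tree with $2^d$ leaves, where $d$ exceeds an absolute constant, and let $T\ge d^2$. For all node strategies as in Section 2, there are a source that is i.i.d. across trials and a leaf $j$ such that*

$$\mathbb E[L_{\rm root}-L_j]\ \ge\ \frac{d\sqrt T}{80\ln d}.$$

*Proof.* Put $k=\lceil18\ln d\rceil$ and $\beta=1/(2k\sqrt T)$, so that $\beta d\le1/2$. Call $cx$ the *gain* of prediction $c$ on outcome $x$. Draw a leaf $J$ uniformly. Let $v_h$ be its ancestor at height $h$, with $v_0=J$, and let $h(i)$ be the least $h$ such that leaf $i$ lies under $v_h$.

Given $J$, all outcomes and leaf gains are independent. The outcomes are uniform, and the gains of leaf $i$ have mean $-\beta h(i)$. Let $P$ be the joint law of $J$ and the data. It suffices to bound the regret with respect to $J$ under $P$ for fixed seeds.

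In trial $t$, each node $v$ repeats a leaf $i_t(v)$ that is determined by the past. For $h\ge k$, let $Y_{h,t}$ indicate that $i_t(v_h)$ lies under $v_{h-k}$, and put

$$A_h:=\Bigl\{\sum_tY_{h,t}>T/d^2\Bigr\}.$$

For $h<k$ put $A_h=\emptyset$. We claim that

$$P(A_h\setminus A_{h-k})\le e/d^2\qquad(k\le h\le d). \tag{12}$$

Fix $h$. The $k$ nodes $v_h,\dots,v_{h-k+1}$ are fed by $k+1$ *inputs*, namely $v_{h-k}$ and their $k$ side children. Define $Q$ like $P$, except that in each trial the $k+1$ leaves currently repeated by the inputs have mean gain $\mu:=-\beta h$.

*The event $A_h$ is unlikely under $Q$.* Fix the node $v_h$. Consider a reference experiment in which all leaves under $v_h$ have independent gains of mean $\mu$. Take any descending path of length $k$ from $v_h$. Its inputs repeat distinct leaves that are determined by the past. Their gains are therefore i.i.d. with mean $\mu$, and independent of the outcomes.

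The same is true under $Q$, given $J$, for the path towards $J$. So $Q(Y_{h,t}=1\mid J)$ equals the reference probability that the selections in trial $t$ lead from $v_h$ to $v_{h-k}$. These probabilities sum to one over the $2^k$ equally likely values of $v_{h-k}$. Hence $Q(Y_{h,t}=1)=2^{-k}$, and Markov's inequality gives $Q(A_h)\le d^22^{-k}$.

*The laws are close outside $A_{h-k}$.* Passing from $P$ to $Q$ changes the mean of each side input by at most $k\beta$. It changes the mean of $v_{h-k}$ by at most $2k\beta$, unless $h\ge2k$ and $Y_{h-k,t}=1$. In that case the change is at most $d\beta$.

Let $\xi_t$ be $4/3$ times the sum of the squared changes in trial $t$. It is determined by $J$ and the past. Outside $A_{h-k}$,

$$\sum_t\xi_t\le\tfrac43\beta^2T(k^3+4k^2+1)\le k/3+2 .$$

The $\chi^2$-divergence of a sign of mean $\mu'$ from a sign of mean $\mu$ is $(\mu'-\mu)^2/(1-\mu^2)\le\frac43(\mu'-\mu)^2$. Let $R_t$ be the likelihood ratio $dP/dQ$ after $t$ trials. It follows that $R_t^2\exp(-\sum_{\tau\le t}\xi_\tau)$ is a $Q$-supermartingale. By the Cauchy–Schwarz inequality and $2>e^{2/3}$,

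$$P(A_h\setminus A_{h-k})\le\sqrt{Q(A_h)\,e^{k/3+2}}\le e\,d\,e^{-k/6}\le e/d^2 .$$

This proves (12).

Summing (12) over $h=d,d-k,d-2k,\dots$ gives $P(A_d)\le e/d$. Whenever $Y_{d,t}=0$, the root repeats a leaf whose expected loss exceeds that of $J$ by at least $\beta(d-k)/2$. Therefore

$$\mathbb E[L_{\rm root}-L_J]\ge\frac{\beta(d-k)T}2\Bigl(1-\frac1{d^2}\Bigr)\Bigl(1-\frac ed\Bigr)=(1-o(1))\frac{d\sqrt T}{72\ln d}$$

as $d\to\infty$, uniformly in $T$. ∎

## 7 Related Research

**Trees of Learners** The two-expert minimax strategy is due to Cover [4], and the bound (1) to Koolen [11]. Kapralov and Panigrahy [9] combine asymmetric two-expert strategies recursively. The closest earlier work is Koolen's later paper [12]. It characterises the achievable pairs of regrets for two experts, and uses an unbalanced tree to obtain regret of order $\sqrt{T\ln n}$ with a suboptimal constant. Theorem 4.3 applies that frontier at every node. Theorems 5.2 and 5.3 show that, for sampled predictions and long horizons, both a polynomial depth and a loss in the constant are unavoidable.

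Hou [7] studies our feedback model under the name *complete one-hop feedback*, and proves an upper bound linear in the depth. The lower bounds in [7] and [6] concern restricted classes of policies in hierarchical bandit problems. For the tree game we know of no published lower bound beyond those that hold for all forecasters. The loss of information in networks of learners has also been studied for hypothesis testing [8] and for regression [10].

**Hidden Information** Controlling an opponent's posterior is the splitting technique of Aumann and Maschler [1]. The function $I$ comes from the work of Mertens and Zamir [14] on the maximal variation of a bounded martingale. A drift that vanishes on average over a secret is familiar from Kyle's model of insider trading [13]. The step added here is Lemma 4.1, which nests such secrets so that every level of the tree pays in the same trials.

**Absolute Loss** For a single forecaster, 0/1 loss and absolute loss have the same minimax regret [11, Section 2.10]. For trees they differ. Suppose that the leaves are binary, but that nodes pass probabilities and suffer absolute losses $\ell_{v,t}$. Let $n_v$ count the leaves under $v$, and let each node average its children $y$ with weights proportional to

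$$M_y=n_y\prod_{\tau<t}\bigl(1-(1-e^{-\eta})\ell_{y,\tau}\bigr).$$

The loss is affine in the prediction, so induction on $t$ gives $M_v=M_l+M_r$. At a leaf, $M_i=e^{-\eta L_i}$. The root is thus exactly the exponentially weighted average forecaster, on any tree. This is the standard associativity of Bayesian mixtures. Our lower bounds show that no node strategies recover its guarantee, for large $n$ and $T$, once the probabilities are replaced by samples.

## 8 Conclusion

We studied trees in which every node repeats the prediction of one child. For horizons that are long compared to the depth, the Gaussian height determines the minimax regret within a factor of essentially $\sqrt2$. With reactive experts it determines the leading constant. On complete trees the factor $\log n$ in (1) is necessary, and i.i.d. data force it up to a factor $O(\log\log n)$. Deeper trees help at the rate given by Theorem 5.2, but for large $n$ they stay a factor of essentially $\sqrt2$ or more above the exponentially weighted average forecaster.

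We have not settled the following questions.

1. What is the leading constant in the game of Section 2? It lies between $\kappa(\Gamma)/\sqrt2$ and $\kappa(\Gamma)$.
2. Can an oblivious Adversary remove the factor $\ln d$ from Theorem 6.3?
3. Does the lower bound persist if a node may contradict both of its children?
4. What is the trade-off between depth and regret when $T$ is much smaller than $D^2$?
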